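# The off-policy episode complexity of smooth risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many episodes of a behavior policy are needed to find an approximate stationary point of a mean-variance or smooth distortion risk measure of the discounted return. The policy dimension is fixed and the episode length is unrestricted. For distortion risk measures, the worst-case answer is an explicit function of the policy overlap, the number of states and the Hölder smoothness of the distortion. A twice differentiable distortion can cost more than the mean by a factor as large as the number of states. Exactly 5/2 derivatives are needed to remove this cost at every level of overlap. Mean-variance never costs more than the mean.

## 1 Introduction

Risk-sensitive reinforcement learning (RL) optimizes a feature of the return distribution other than its mean. Vijayan and Prashanth [1] analyze policy gradient algorithms for smooth risk measures, with distortion risk measures (DRMs) and the mean-variance risk measure (MVRM) as examples. Their off-policy bounds contain the square of the largest importance weight of an entire episode, which can be exponential in the episode length. They leave unbounded episodes open.

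We ask how far these guarantees can be improved when the bound must hold for every episode length. Let $\gamma$ be the discount factor, let $w$ bound the one-step likelihood ratio, and put
$$\kappa=\frac{\ln w}{\ln(1/\gamma)}.$$
Let $\eta$ be the target gradient norm, $N$ the number of states, and $\alpha\in[0,1]$ the Hölder exponent of the distortion's second derivative. We show that the worst-case number of episodes is, up to logarithms,
$$\mathcal M_\alpha(\eta,N)=\underbrace{\eta^{-2}+\eta^{-\kappa}}_{\mathcal M_{\rm lin}(\eta)}+K^{\kappa-1}\eta^{-2/(1+\alpha)}+K^{1-\alpha\kappa}\eta^{-\kappa},\qquad K=\min\{N,\eta^{-1/(1+\alpha)}\}.\tag{1}$$

Our contributions are as follows. First, we attain (1) with an algorithm that uses an empirical model where data are available and importance sampling elsewhere. Second, we prove a matching lower bound against all algorithms. For each $\alpha$ it uses one fixed concave distortion, arbitrarily close in $C^2$ to a quadratic distortion from [1]. Third, we identify the risk-neutral cost $\mathcal M_{\rm lin}$ and determine which smoothness classes exceed it. In the class studied in [1], finding a stationary point can be polynomially harder than evaluating the risk measure.

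**Related work.** The likelihood ratio algorithm of [2] also uses whole-episode weights. Huang et al. [3] give model-based and doubly robust estimators of the return distribution. They also prove sup-norm minimax bounds at a fixed horizon, in terms of whole-episode weights. Wan et al. [4] obtain the risk-neutral root-$n$ rate for offline learning with Lipschitz risk functionals under an overlap condition. The competition between discounting and importance weights is familiar for the mean [5, 6], and Hu and Wager [7] obtain polynomial minimax rates for the mean in partially observed models. Paczolay et al. [8] prove risk-neutral stationarity lower bounds for black-box feedback, whereas our learner sees complete episodes. To our knowledge, the dependence on states and smoothness in (1) is new.

We use several existing ideas. Per-decision weighting is due to Precup et al. [9], with versions for variance in [10] and for return distributions in [11]. The first-order correction of a pilot estimate is classical, and our median selection follows [12]. Moment matching is a standard lower-bound method for nonsmooth functionals [13], and was applied to off-policy bandits in [14].

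Section 2 states the problem and Section 3 gives the algorithm. Section 4 states the bounds, Section 5 specializes them, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, a fixed initial state, rewards $r_t\in[-1,1]$, and $\gamma\in(0,1)$. Write $Z_t=(S_t,A_t)$. The law of $(r_t,S_{t+1})$ given $Z_t$ may depend on $t$, so time-outs are allowed. Episodes need not terminate. After termination, rewards vanish and all policies coincide.

The learner knows the policies $\{\pi_\theta:\theta\in\mathbb R^d\}$ and a behavior policy $b$. It observes independent episodes generated by $b$. We assume the following for all $\theta,s,a$.

**(A1)** $\|\nabla\log\pi_\theta(a|s)\|\le1$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le1$.

**(A2)** $\pi_\theta(a|s)\le w\,b(a|s)$, where $w>1$.

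Assumption (A1) is the score assumption of [1] after rescaling $\theta$. For uniform $b$, (A2) holds with $w=|\mathcal A|$.

Put $R_t=\sum_{j<t}\gamma^jr_j$, $R=R_\infty$ and $B=1/(1-\gamma)$. Unless stated otherwise, integrals and $L^p$ norms are over $[-B,B]$. The objectives are
$$\rho_g(\theta)=\int g\big(\mathbb P_\theta(R>x)\big)\,dx-B,\qquad \rho_\lambda(\theta)=\mathbb E_\theta R-\lambda\operatorname{Var}_\theta R.$$

Let $\mathcal G_\alpha$ consist of the nondecreasing $g\in C^1[0,1]$ with $g(0)=0$ and $g(1)=1$ whose second derivative is bounded and $\alpha$-Hölder on $(0,1)$. For $\alpha=0$ only boundedness is required, as in [1]. At the endpoints, define $g''$ by continuity if $\alpha>0$, and as zero otherwise. Throughout, $q=1+\alpha$.

The letter $C$ denotes constants depending only on $\gamma$, $w$ and the risk measure. Tildes hide such constants and powers of $\log(d/\eta)$. We take $\eta$ sufficiently small.

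## 3 Policy gradient algorithm

Set $H=\lceil\ln(1/\eta)/\ln(1/\gamma)\rceil$. Let $\rho_H$ be the objective with $R$ replaced by $R_H$, and write
$$Q(x)=\mathbb P_\theta(R_H>x),\qquad G(x)=\nabla Q(x).$$
For an episode, define
$$D_t(x)=\mathbf 1\{R_{t+1}>x\}-\mathbf 1\{R_t>x\},\qquad \psi_t=\prod_{j\le t}\frac{\pi_\theta(A_j|S_j)}{b(A_j|S_j)},\qquad \Phi_t=\sum_{j\le t}\nabla\log\pi_\theta(A_j|S_j).$$

One gradient estimate uses independent batches $0,\dots,H+1$ of $m$ episodes each. Let $\widehat{\mathbb E}_j$ denote the average over batch $j$. The estimate has two ingredients.

**Distribution estimation.** For $t<H$, let $Y_t(z)$ count the episodes of batch $t$ with $Z_t=z$. For any trajectory, let $\tau$ be the first $t<H$ with $Y_t(Z_t)=0$, or $H$ if there is none.

The empirical model selects actions using $\pi_\theta$. At time $t$ and pair $z$, it draws the reward and next state uniformly from the $Y_t(z)$ records in batch $t$. It stops at $\tau$. Let $Q^{\rm mod}$ be the survival function of its return. The pilot estimate is
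$$\widetilde Q=\operatorname{clip}_{[0,1]}\Big(Q^{\rm mod}+\sum_{t<H}\widehat{\mathbb E}_H\big[\psi_t\mathbf 1\{\tau\le t\}D_t\big]\Big).$$
The importance-weighted sum supplies the part of the return that the model misses.

**Gradient estimation.** From the last batch, form
$$\widehat Q=\mathbf 1\{x<0\}+\sum_{t<H}\widehat{\mathbb E}_{H+1}[\psi_tD_t],\qquad \widehat G=\sum_{t<H}\widehat{\mathbb E}_{H+1}[\psi_t\Phi_tD_t].$$
With $\widehat J=\int\widehat Q-B$, set
$$\widehat\nabla\rho_g=\int\big[g'(\widetilde Q)+g''(\widetilde Q)(\widehat Q-\widetilde Q)\big]\widehat G,\qquad \widehat\nabla\rho_\lambda=\int(1-2\lambda x+2\lambda\widehat J)\,\widehat G.\tag{2}$$

**Algorithm 1.**

1. Take $m=\lceil\mathcal M_\alpha(\eta,|\mathcal S||\mathcal A|)\rceil$ for a DRM, or $m=\lceil\mathcal M_{\rm lin}(\eta)\rceil$ for the MVRM. Set $\Delta=CH^3\eta$, $L_H=CH^2$ and $I=\lceil Cd\log(d/\eta)\rceil$.
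2. Draw $I$ independent collections of batches, once. Set $\theta=0$.
3. Compute the $I$ estimates (2) at $\theta$. Among them, select the center $u$ of the smallest ball containing more than half of the estimates.
4. If $\|u\|\le30\Delta$, or after $CL_H/\Delta^2$ updates, return $\theta$.
5. Otherwise, round $\theta+10\Delta u/(L_H\|u\|)$ to the lattice $\frac{\Delta}{L_H\sqrt d}\mathbb Z^d$ and repeat from step 3 at that point.

## 4 Main results

**Definition 1.** Fix $d\ge1$ and $|\mathcal A|\ge2$. Let $m^*(\rho,\eta,N)$ be the least number of episodes with which some algorithm guarantees
$$\mathbb E\|\nabla\rho(\widehat\theta)\|^2\le\eta^2$$
on every problem with at most $N$ states satisfying (A1)–(A2).

This is $\epsilon$-stationarity in the sense of [1], with $\epsilon=\eta^2$.

**Theorem 1 (Upper bound).** Assume (A1)–(A2), and run Algorithm 1 with accuracy parameter $\eta/(C\log^3(1/\eta))$. Its output satisfies $\mathbb E\|\nabla\rho(\widehat\theta)\|^2\le\eta^2$. The total number of episodes is
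$$\widetilde O\big(d\,\mathcal M_\alpha(\eta,|\mathcal S||\mathcal A|)\big)\ \text{ for }g\in\mathcal G_\alpha,\qquad \widetilde O\big(d\,\mathcal M_{\rm lin}(\eta)\big)\ \text{ for the MVRM}.$$

**Theorem 2 (Lower bound).** Suppose $N\ge C\log(1/\eta)$.

(i) For every DRM with $g\in\mathcal G_0$, and every MVRM, $m^*\ge\mathcal M_{\rm lin}(\eta)/C$.

(ii) Fix $\alpha\in[0,1]$ and $c\in(0,1/20]$. Define $g_\alpha$ by $g_\alpha(0)=0$ and
$$g_\alpha'(u)=\frac32-u+c\sum_{i\ge1}i^{-2}2^{-qi}\cos(2\pi2^iu).\tag{3}$$
Then $g_\alpha$ is concave, belongs to $\mathcal G_\alpha$, and satisfies $m^*(\rho_{g_\alpha},\eta,N)=\widetilde\Omega(\mathcal M_\alpha(\eta,N))$.

Both bounds hold with known rewards and episodes of length $O(\log(1/\eta))$.

The proofs are in Appendices A and B, respectively.

**Remark 1.** A reward at time $t$ moves the return by at most $h=\gamma^t$, and may be observed in only $mh^\kappa$ of $m$ episodes. Up to roughly $\min\{N,1/h\}$ groups of trajectories, each with its own unknown dynamics, can occupy separate return levels. Their estimation errors average out in the mean. They need not average out after applying a rough $g'$. This produces the last two terms of (1).

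**Remark 2.** Even after truncation at $H$, whole-episode weights can have order $\eta^{-\kappa}$. Proposition 1 and Lemma 2 of [1] then call for batches of order $\eta^{-4-2\kappa}$. Theorem 1 needs at most $\widetilde O(d\,\eta^{-\max\{2,\kappa+1\}})$ episodes in total.

## 5 Applications

### 5.1 Distortion risk measures

**Corollary 1 (The class of [1]).** Let $N\ge C\log(1/\eta)$ and $K=\min\{N,1/\eta\}$. Up to logarithms, the episode complexities are:

| Overlap | Mean | Worst distortion in $\mathcal G_0$ |
|---|---|---|
| $\kappa\le1$ | $\eta^{-2}$ | $\eta^{-2}$ |
| $1\le\kappa\le2$ | $\eta^{-2}$ | $K^{\kappa-1}\eta^{-2}$ |
| $\kappa\ge2$ | $\eta^{-\kappa}$ | $K\eta^{-\kappa}$ |

*Proof.* The mean is the MVRM with $\lambda=0$. For $\alpha=0$, the ratio of the fourth term of (1) to the third is $(K\eta)^{2-\kappa}$, and $K\eta\le1$. Apply Theorems 1 and 2. ∎

For $w=2$, the last row applies whenever $\gamma\ge1/\sqrt2$.

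**Corollary 2 (Smoothness threshold).** With no restriction on the number of states, the worst-case complexity in $\mathcal G_\alpha$ is
$$\widetilde\Theta\Big(\eta^{-\max\{2,\ \kappa,\ (\kappa+1)/(1+\alpha)\}}\Big).$$
Its exponent exceeds that of the mean exactly when $\kappa>1+2\alpha$ and $\alpha\kappa<1$. The exponents agree for every $\kappa$ if and only if $\alpha\ge1/2$.

*Proof.* Each of the last two terms of (1) is monotone in $K$. It is at most $\mathcal M_{\rm lin}$ at $K=1$, and equals $\eta^{-(\kappa+1)/q}$ at $K=\eta^{-1/q}$. The two strict inequalities can hold together exactly when $\alpha(1+2\alpha)<1$. ∎

The quadratic, exponential, square-root and logarithmic distortions of [1] therefore have the risk-neutral complexity. So does the dual-power distortion with parameter $2$ or at least $5/2$.

**Remark 3.** Evaluation is easier than stationarity. Extend $g\in\mathcal G_0$ linearly outside $[0,1]$. The estimate $\int g(\widehat Q)-B$ has error at most
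$$\Big|\int g'(Q)(\widehat Q-Q)\Big|+C\|\widehat Q-Q\|_2^2+C\gamma^H.$$
By Lemmas 2 and 3 below, its expected error is $\widetilde O(\eta)$ with $\mathcal M_{\rm lin}(\eta)$ episodes.

### 5.2 Mean-variance risk measure

Theorems 1 and 2(i) immediately give the following.

**Corollary 3.** For every $\lambda$ and $N\ge C\log(1/\eta)$, we have $m^*(\rho_\lambda,\eta,N)=\widetilde\Theta(\eta^{-\max\{2,\kappa\}})$.

**Remark 4.** The off-policy variance estimator in [1] cannot be used here. It is the sample variance of $\psi R$, where $\psi$ is the whole-episode weight. If $R\equiv1$, it converges to $\operatorname{Var}_b\psi$, although the true variance is zero. Thus Lemma 5 of [1] does not hold as stated.

## 6 Conclusions

We found the off-policy episode complexity of mean-variance and of each Hölder class of distortion risk measures, uniformly in the episode length. The bounds match in their polynomial dependence on accuracy and the number of states.

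The logarithmic factors, the optimal dependence on $d$, and the behavior of the constants as $\gamma\to1$ remain open. We counted episodes and did not optimize running time. The distortion in Theorem 2(ii) is deliberately rough, and the complexity of each individual distortion outside $\mathcal G_{1/2}$ is also open.

## Appendix A. Results for the policy gradient algorithm

Write $h_t=\gamma^t$, $n_t=mw^{-t}=mh_t^\kappa$ and $N'=|\mathcal S||\mathcal A|$. Then $|D_t|\le1$, $\int|D_t|\le h_t$ and $\|\Phi_t\|\le t+1$.

We use the von Bahr–Esseen inequality [15]. For independent centered real random variables and $1\le p\le2$,
$$\mathbb E\Big|\sum_jX_j\Big|^p\le2\sum_j\mathbb E|X_j|^p.\tag{4}$$

### A.1 Truncation and importance sampling

**Lemma 1.** For either objective, $\nabla\rho_H$ is $CH^2$-Lipschitz, $\|\nabla\rho-\nabla\rho_H\|\le CH\gamma^H$, and $\|\nabla\rho\|\le C$.

*Proof.* Telescoping and differentiating finite sums give
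$$Q=\mathbf 1\{x<0\}+\sum_{t<H}\mathbb E_\theta D_t,\qquad G=\sum_{t<H}\mathbb E_\theta[\Phi_tD_t].$$
Differentiating $\mathbb P_\theta(R_H>x)$ directly gives $\|G(x)\|\le H$ and $\|\nabla^2Q(x)\|\le H+H^2$.

Put $J=\int Q-B$. Since $\mathbb E_\theta R_H^2=B^2+\int2xQ$, the two truncated gradients are
$$\int g'(Q)G\qquad\text{and}\qquad\int(1-2\lambda x+2\lambda J)G.\tag{5}$$
The Lipschitz bound follows.

Replacing $H$ by any $H'>H$ changes $Q$ by at most $B\gamma^H$ in $L^1$, and $G$ by at most $CH\gamma^H$ in $L^1$. It therefore changes (5) by at most $CH\gamma^H$. The truncated objectives converge to $\rho$, and their gradients converge uniformly. This proves the second claim. Taking $H=1$ gives the third. ∎

**Lemma 2.** Let $V$ depend on the episode through step $t$, with $\|V\|\le1$. For a batch of $m$ episodes, put $\xi=\widehat{\mathbb E}[\psi_tVD_t]-\mathbb E_\theta[VD_t]$.

(a) If $f$ is deterministic, $\|f(x)\|\le1$, and at most one of $f,V$ is vector-valued, then $\mathbb E\|\int f\xi\|^2\le wh_t^2/n_t$.

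(b) We have $\mathbb E\|\xi\|_p^p\le Ch_tn_t^{1-p}\,\mathbb E_\theta\|V\|^p$ for $p=2$, and for all $p\in[1,2]$ if $V$ is scalar.

*Proof.* For nonnegative $X$ depending on the episode through step $t$,
$$\mathbb E_b[\psi_t^pX]\le w^{(t+1)(p-1)}\mathbb E_\theta X.$$
For (a), each uncentered summand has norm at most $\psi_th_t$. For (b), apply (4), or the variance identity when $p=2$, at each $x$ and integrate. ∎

**Lemma 3.** Let $h\in[\eta,1]$ and $n=mh^\kappa$. If $m\ge\mathcal M_{\rm lin}(\eta)$, then $n\ge1$ and $h/\sqrt n\le\eta$. If $m\ge\mathcal M_\alpha(\eta,N')$, then also
$$e(h):=h\,n^{-q/2}\min\{1/h,n,N'\}^{1-q/2}\le\eta.$$

*Proof.* The first two claims follow from $m\ge\eta^{-\kappa}$ and $h^{2-\kappa}\le\max\{1,\eta^{2-\kappa}\}$.

Put $k=\min\{1/h,n,N'\}\ge1$ and $\delta=(kn)^{-1/2}\le1/k$. Then $e(h)=hk\delta^q$. Suppose this exceeds $\eta$. It follows that $\eta k^\alpha<h\le1/k$. Hence $k\le K:=\min\{N',\eta^{-1/q}\}$, and
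$$m=\frac{h^{-\kappa}}{k\delta^2}<\frac{h^{-\kappa}}k\Big(\frac{hk}\eta\Big)^{2/q}.$$
The right side is monotone in $h$. Evaluating it at the two endpoints gives
$$m<\max\{k^{\kappa-1}\eta^{-2/q},\ k^{1-\alpha\kappa}\eta^{-\kappa}\}.$$
Each term is monotone in $k\in[1,K]$ and is at most $\mathcal M_\alpha(\eta,N')$ at both endpoints. This is a contradiction. ∎

Lemma 3 applies to every $h_t$ with $t<H$.

### A.2 The estimation error of the pilot

**Lemma 4.** If $m\ge\mathcal M_\alpha(\eta,N')$, then $\mathbb E\|\widetilde Q-Q\|_q^q\le CH^2\eta$ for each fixed $\theta$.

*Proof.* Given the counts,
$$Q(x)=\mathbb P_\theta(R_\tau>x)+\sum_{t<H}\mathbb E_\theta[\mathbf 1\{\tau\le t\}D_t(x)].$$
Clipping cannot increase the error. We split the unclipped error into $2H$ terms, each with expected $q$th power of its $L^q$ norm at most $Ce(h_t)$. Convexity and Lemma 3 then finish the proof.

Let $\mu_t(z)=\mathbb P_\theta(Z_t=z)$. By (A2), the binomial count $Y_t(z)$ has mean at least $n_t\mu_t(z)/w$.

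*Importance sampling terms.* A union bound gives
$$\mathbb E\,\mathbb P_\theta(\tau\le t)\le\sum_{j\le t}\sum_z\mu_j(z)e^{-n_j\mu_j(z)/w}\le\sum_{j\le t}\frac{wN'}{n_j}\le\frac{CN'}{n_t}.$$
Apply Lemma 2(b), conditionally on the counts, with $V=\mathbf 1\{\tau\le t\}$. The resulting error $\xi_t$ satisfies
$$\mathbb E\|\xi_t\|_q^q\le Ch_tn_t^{-q}\min\{n_t,N'\}\le Ch_tn_t^{-q/2}\min\{n_t,N'\}^{1-q/2}.$$
The case $p=2$ and Jensen's inequality also give the bound $C(h_t/n_t)^{q/2}$. Together these give $Ce(h_t)$.

*Model terms.* Let $Q^{(t)}$ be the survival function of the stopped return when transitions before time $t$ are true and the remaining transitions are empirical. Then $Q^{(0)}=Q^{\rm mod}$ and $Q^{(H)}=\mathbb P_\theta(R_\tau>\cdot)$.

Condition on all counts and on batches $t+1,\dots,H-1$. Let $\nu_z$ be the true law of $R_t$ restricted to $\{\tau>t,Z_t=z\}$. Its mass is at most $\mu_t(z)$.

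Each record at $z$ in batch $t$ determines a survival function for the discounted return from time $t$ onward: use that record first, then the stopped empirical model. Let $\zeta_z$ be the average of these functions minus its conditional mean. Then
$$Q^{(t)}-Q^{(t+1)}=\sum_{z:Y_t(z)>0}\nu_z*\zeta_z.$$
The $\zeta_z$ are conditionally independent and centered. Each vanishes outside $[-Bh_t,Bh_t]$ and has pointwise variance at most $1/Y_t(z)$.

Put $v_z=\mu_t(z)^2/Y_t(z)$, with $v_z=0$ if the count is zero. By (4) and $\|\nu_z*\zeta_z\|_p\le\mu_t(z)\|\zeta_z\|_p$,
$$\mathbb E\|Q^{(t)}-Q^{(t+1)}\|_p^p\le4Bh_t\sum_z\mathbb Ev_z^{p/2},\qquad1\le p\le2.\tag{6}$$

For a binomial variable $Y$, we have $\mathbb E[Y^{-1};Y>0]\le2\mathbb E[(Y+1)^{-1}]\le2/\mathbb EY$. Hence $\mathbb Ev_z\le2w\mu_t(z)/n_t$. This bounds the left side of (6), at $p=q$, in three ways.

- Applying (6) at $p=2$ and then Jensen's inequality gives $C(h_t/n_t)^{q/2}$.
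- Hölder's inequality over the $N'$ pairs gives $Ch_t(N')^{1-q/2}n_t^{-q/2}$.
- Since $v_z\le\mu_t(z)^2$, we have $v_z^{q/2}\le\mu_t(z)^{2-q}v_z^{q-1}$. Jensen's inequality then gives $Ch_tn_t^{1-q}$.

The minimum is $Ce(h_t)$. ∎

### A.3 The estimation error of the gradient

**Lemma 5.** With $m$ as in Algorithm 1, $\mathbb E\|\widehat\nabla\rho-\nabla\rho_H\|\le CH^3\eta$ for each fixed $\theta$.

*Proof.* For a DRM, put $W=g'(\widetilde Q)+g''(\widetilde Q)(Q-\widetilde Q)$. Then $|W|\le C$ and $|W-g'(Q)|\le C|\widetilde Q-Q|^q$. The error equals
$$\int W(\widehat G-G)+\int g''(\widetilde Q)G(\widehat Q-Q)+\int g''(\widetilde Q)(\widehat Q-Q)(\widehat G-G)+\int(W-g'(Q))G.$$
The pilot is independent of the last batch. Lemmas 2(a) and 3 therefore bound the expected norms of the first two terms by $CH^2\eta$. Cauchy–Schwarz and Lemma 2(b) bound the third by $CH^3\max_{t<H}h_t/n_t\le CH^3\eta$. Lemma 4 bounds the fourth by $CH^3\eta$.

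For the MVRM, the error equals
$$\int(1-2\lambda x+2\lambda J)(\widehat G-G)+2\lambda(\widehat J-J)\int G+2\lambda(\widehat J-J)\int(\widehat G-G).$$
Lemmas 2(a) and 3, with Cauchy–Schwarz, give the claim. ∎

### A.4 Proof of Theorem 1

First run the algorithm with parameter $\eta$. Choose its constants so that $\Delta$ dominates the errors in Lemmas 1 and 5, and $L_H$ is a Lipschitz constant of $\nabla\rho_H$.

At a fixed $\theta$, each estimate is within $4\Delta$ of $\nabla\rho_H$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this accurate except with probability $e^{-I/8}$. In that case the selected ball has radius at most $8\Delta$ and contains an accurate estimate. Thus $\|u-\nabla\rho_H\|\le12\Delta$.

Every possible iterate is a lattice point within distance $C/\Delta$ of the origin. There are at most $(Cd/\eta)^{Cd}$ such points. With probability at least $1-\eta^2$, the error bound holds at all of them. This justifies reusing the data.

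On this event, consider an update with increment $p$. Rounding moves a point by at most $\Delta/(2L_H)$, so
$$\|p\|\le10.5\Delta/L_H,\qquad\langle u,p\rangle\ge285\Delta^2/L_H.$$
Consequently,
$$\rho_H(\theta+p)-\rho_H(\theta)\ge\langle u,p\rangle-12\Delta\|p\|-\tfrac12L_H\|p\|^2\ge100\Delta^2/L_H.$$
Since $|\rho_H|\le C$, the algorithm stops before its update limit, and $\|\nabla\rho(\widehat\theta)\|\le43\Delta$.

On the complementary event, $\|\nabla\rho\|\le C$. Hence $\mathbb E\|\nabla\rho(\widehat\theta)\|^2\le CH^6\eta^2$, using $I(H+2)m$ episodes. Finally, rescale $\eta$ as in the theorem and use $\mathcal M_\alpha(\eta/s,N')\le s^{\kappa+2}\mathcal M_\alpha(\eta,N')$ for $s\ge1$. The same inequality holds for $\mathcal M_{\rm lin}$. ∎

## Appendix B. Lower bounds

It suffices to use one parameter and two actions, $+$ and $-$. Extra parameters can be ignored, and actions can be split into identical copies. Put $a_0=\min\{1/4,w-1\}$ and $\ell=\gamma^2/(5+2|\lambda|)$, with $\lambda=0$ for DRMs. We use two building blocks.

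A *cosine dial* is a state with $\pi_\theta(\pm)=(1\pm a_0\cos\theta)/2$ and uniform $b$. A *sine dial* uses $\sin\theta$ instead.

For $h\in(0,1]$, choose $t\ge1$ with $\gamma^t<h\le\gamma^{t-1}$. An *$h$-corridor with pass probability $\varpi\in(0,1)$* is a chain of $t$ states with zero rewards. Action $+$ advances and action $-$ terminates. Set $\pi_\theta(+)=\varpi^{1/t}$ and $b(+)=\varpi^{1/t}/w$. The target policy passes with probability $\varpi$, and the behavior policy with probability at most $\varpi h^\kappa$.

At all other states both policies are uniform. Assumptions (A1)–(A2) hold. A contribution of $\ell h$ to the return can be paid at time $t$ or $t+1$ with a reward of at most one.

### B.1 Proof of Theorem 2(i)

Suppose the return is $\ell h$ with probability $u$ and zero otherwise. Its risk is
$$\chi(u)=\ell hg(u)\qquad\text{or}\qquad\chi(u)=\ell hu-\lambda\ell^2h^2u(1-u).$$
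In either case $\chi'\ge\ell h/2$ on a neighborhood of some $u_0\in(0,1)$, independent of $h$. For a DRM, this follows from the mean value theorem and continuity of $g'$.

Start with an $h$-corridor with pass probability $\varpi=\sqrt{u_0}$. Its exit leads with equal probabilities to a cosine dial, numbered 0, or a sine dial, numbered 1. The next transition either wins a return of $\ell h$ or pays nothing, and the episode then ends.

In MDP $j$, action $\pm$ at dial $j$ wins with probability $\varpi(1\pm\zeta)$. Both actions at the other dial win with probability $\varpi$. The target's winning probabilities in the two MDPs are
$$u_0(1+\tfrac12a_0\zeta\cos\theta)\qquad\text{and}\qquad u_0(1+\tfrac12a_0\zeta\sin\theta).$$
For $\zeta$ at most a small constant $\zeta_0$, the two objectives therefore satisfy
$$\rho_0'(\theta)^2+\rho_1'(\theta)^2\ge(c_1h\zeta)^2\quad\text{for all }\theta,\qquad c_1=\ell u_0a_0/4.$$

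The Kullback–Leibler divergence of one episode is at most $Ch^\kappa\zeta^2$. By Pinsker's inequality, the data laws have total variation at most $1/2$ whenever $m\le h^{-\kappa}\zeta^{-2}/C$. In one of the MDPs, any algorithm then has $\mathbb E\rho'(\widehat\theta)^2\ge(c_1h\zeta/2)^2$.

Set $h\zeta=3\eta/c_1$. Taking $h=1$ gives a lower bound of order $\eta^{-2}$. Taking $\zeta=\zeta_0$ gives one of order $\eta^{-\kappa}$. Only $O(\log(1/\eta))$ states are used. ∎

### B.2 The distortion and the hard family

Write $\phi=g_\alpha'$. The series (3) and its derivative converge uniformly, and
$$\int_0^1\phi=1,\qquad|\phi(u)-(3/2-u)|\le0.03,\qquad|\phi'+1|\le0.52.$$
Using $|\sin x-\sin y|\le2|x-y|^\alpha$ term by term shows that $\phi'$ is $\alpha$-Hölder. Thus $g_\alpha\in\mathcal G_\alpha$ is concave, and $\phi$ is 2-Lipschitz.

Choose a power of two $k$, an integer $i\ge1$, and $h\in(0,1/k]$. Put $\delta=2^{-i-1}$ and $L=12i$, and suppose
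$$16k\delta L\le1.\tag{7}$$
Let $y\in(0,3)$, to be fixed below. Regardless of the first action, the initial state leads to each of three dials with probability $1/4$. Each dial ends the episode with the following return.

| Dial | Action $+$ | Action $-$ |
|---|---|---|
| Cosine | $3\ell$ | $2\ell$ |
| First sine | $\ell$ | $0$ |
| Second sine | $-(1+y)\ell$ | $-\ell$ |

For each $j=0,\dots,k-1$, with probability $1/(4k)$, the initial transition instead pays $\ell j/k$ and enters a separate $h$-corridor with pass probability $1/2$. At its exit, a coin adds $\ell h$ to the return with probability
$$u_j=\tfrac12+8k\delta(X_j-L/2),\qquad X_j\in\{0,\dots,L\},$$
and the episode ends. By (7), $u_j\in[1/4,3/4]$. Only the integers $X_j$ are unknown. The MDP has at most $k(t+1)+6$ states.

Put $\sigma=a_0\sin\theta/8$. For $x\in[0,1)$, write $\mathbb P_\theta(R>\ell x)=U(x)+\sigma$, where $U$ does not depend on $\theta$. On $[j/k,j/k+h)$,
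$$U(x)=v_j+\delta X_j,\qquad v_j=\frac38+\frac{k-1-j}{4k}+\frac1{16k}-\frac{\delta L}2\in2\delta\mathbb Z.$$
Elsewhere $U$ does not depend on the $X_j$. Define
$$\Psi(\sigma)=\int_0^1\phi(U(x)+\sigma)\,dx-y\,\phi(7/8-\sigma).$$

The next lemma shows that every approximate stationary point reveals the sign of $\Psi(0)$.

**Lemma 6.** If $\Psi(0)\sin2\theta\le0$, then $|\rho'(\theta)|\ge(\ell a_0/8)\min\{|\Psi(0)|,3/4\}$.

*Proof.* Outside $[0,1)$, the function $\mathbb P_\theta(R>\ell x)$ depends on $\theta$ on just two intervals. It equals $(1+a_0\cos\theta)/8$ on $[2,3)$, and $7/8-\sigma$ on $[-1-y,-1)$. Therefore
$$\frac8{\ell a_0}\rho'(\theta)=\Psi(\sigma)\cos\theta-\phi\Big(\frac{1+a_0\cos\theta}8\Big)\sin\theta.$$
The last value of $\phi$ exceeds one. Also, $\Psi$ is 8-Lipschitz, so $|\Psi(\sigma)-\Psi(0)|\le|\sin\theta|/4$. The right side thus equals $\Psi(0)\cos\theta-\beta\sin\theta$ for some $\beta\ge3/4$. When this is squared, the cross term is nonnegative by hypothesis. ∎

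### B.3 Two priors

Under prior $+$, the $X_j$ are independent $\mathrm{Bin}(L,1/2)$ variables conditioned to be even. Under prior $-$, they are conditioned to be odd. For any $f$,
$$\mathbb E_+f(X_j)-\mathbb E_-f(X_j)=2^{1-L}\sum_{l=0}^L(-1)^l\binom Llf(l).\tag{8}$$
This vanishes for polynomials of degree less than $L$. In particular, $X_j$ has variance $L/4$ under each prior. Put $\Gamma=c\,hk\delta^q/i^2$.

**Lemma 7.** There is a deterministic $y\in(0,3)$ such that $\pm\mathbb E_\pm\Psi(0)\ge\Gamma/2$ and $\operatorname{Var}_\pm\Psi(0)\le h^2k\delta^2L$.

*Proof.* The random part of $\Psi(0)$ is $h\sum_j\phi(v_j+\delta X_j)$. Independence and the Lipschitz bound give the variance estimate.

Apply (8) to each term of (3), evaluated at $v_j+\delta l$.

- The affine part contributes zero.
- Cosines with index greater than $i$ are constant in $l$ and contribute zero.
- The cosine with index $i$ equals $(-1)^l$, so its term contributes $2c\,i^{-2}2^{-qi}$.
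- For a cosine of angular frequency $\vartheta$ in $l$, the binomial theorem bounds the absolute value of (8) by $2|\sin(\vartheta/2)|^L$. Indices below $i$ have $\vartheta\le\pi/2$, so their total contribution is at most $2c\,2^{-6i}$ in absolute value.

The difference of expectations is therefore at least $c\,i^{-2}2^{-qi}$ for each $j$. Hence $\mathbb E_+\Psi(0)-\mathbb E_-\Psi(0)\ge\Gamma$.

Choose $y\phi(7/8)$ to be the average of the two prior means of $\int_0^1\phi(U)$. The prior means of $\Psi(0)$ are then opposite. The bounds on $\phi$ give $0<y<3$. ∎

**Lemma 8.** If
$$m\le m_0:=\frac{h^{-\kappa}}{8k\delta^2L^2},$$
then the laws of $m$ episodes under the two priors have total variation at most $1/4$.

*Proof.* Condition on all episodes up to their coin tosses, if any. This information has the same law for all values of the $X_j$. Given it, tosses from different corridors are independent under either prior, and nothing after a toss is informative.

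Suppose corridor $j$ has $T_j$ tosses, encoded by signs $\omega_l$. Their density relative to fair signs is
$$\mathbb E_\pm\prod_{l=1}^{T_j}\big(1+(2u_j-1)\omega_l\big)=\sum_{F\subseteq\{1,\dots,T_j\}}\mathbb E_\pm\big[(2u_j-1)^{|F|}\big]\prod_{l\in F}\omega_l.$$
By (8), coefficients with $|F|<L$ agree. Also, $|2u_j-1|\le\beta_0:=8k\delta L$. Parseval's identity bounds the squared total variation for this corridor by $\sum_{l\ge L}\binom{T_j}l\beta_0^{2l}$.

The count $T_j$ is binomial with mean at most $mh^\kappa/(8k)\le\beta_0^{-2}$. Thus $\mathbb E\binom{T_j}l\beta_0^{2l}\le1/l!$. Summing over corridors and applying Jensen's inequality bounds the total variation by
$$k\sqrt{2/L!}\le2^i2^{1-6i}\le1/4.\qquad∎$$

### B.4 Proof of Theorem 2(ii)

Suppose $m\le m_0$ and
$$\Gamma^2\ge128h^2k\delta^2L.\tag{9}$$
By Lemma 7 and Chebyshev's inequality, $\pm\Psi(0)\ge\Gamma/4$ with probability at least $7/8$ under prior $\pm$. By Lemma 8, any algorithm satisfies
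$$\mathbb P_+(\sin2\widehat\theta\le0)+\mathbb P_-(\sin2\widehat\theta>0)\ge3/4.$$
Under the equal mixture of the priors, Lemma 6 therefore gives $|\rho'(\widehat\theta)|\ge\ell a_0\Gamma/32$ with probability at least $1/4$. For some MDP in the family,
$$\mathbb E\rho'(\widehat\theta)^2\ge(\ell a_0\Gamma/64)^2.\tag{10}$$

It remains to choose the parameters. Let $\Lambda=\log_2(1/\eta)$, and take $K$ from (1). If $K\le\Lambda^{11}$, part (i) already proves the claim.

Otherwise, let $k$ be the largest power of two not exceeding $K/\Lambda^{10}$. Take any $\delta=2^{-i-1}$ with
$$(\eta\Lambda^3)^{1/q}\le\delta\le\frac2{k\Lambda^2},\qquad\text{and set}\qquad h=\frac{\eta\Lambda^3}{k\delta^q}.$$
Such $\delta$ exist because the left endpoint is at most $1/(k\Lambda^7)$. For small $\eta$, we have $\eta\le h\le1/k$ and $1\le i\le\Lambda$, and (7) holds. The corridors have length $O(\Lambda)$, so there are at most $K\le N$ states. Moreover, $\Gamma\ge c\eta\Lambda$, so the right side of (10) exceeds $\eta^2$.

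If (9) holds, it follows that $m^*>m_0$. If (9) fails, then
$$m_0<\frac{16h^{2-\kappa}}{L\Gamma^2}\le C\mathcal M_{\rm lin}(\eta),$$
and part (i) gives $m^*\ge m_0/C$. Thus $m^*\ge m_0/C$ for every admissible $\delta$.

For the smallest admissible $\delta$, we have $h\asymp1/k$, and
$$m_0=\widetilde\Omega(K^{\kappa-1}\eta^{-2/q}).$$
For the largest, we have $h=\widetilde\Theta(\eta K^\alpha)$, and
$$m_0=\widetilde\Omega(K^{1-\alpha\kappa}\eta^{-\kappa}).$$
Together with part (i), these give all four terms of (1). ∎
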